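# Exact resolution limits for model checks in inverse regression with a limited field of view

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider an inverse regression model in which the convolution of a non-periodic signal with a known kernel is observed, with Gaussian errors, only in a window $[-T,T]$. The window may be fixed or grow more slowly than every power of the sample size $n$. For a class of supersmooth kernels whose Fourier transform has an entire reciprocal, which includes the Gaussian and logistic densities, we determine the exact asymptotic minimax constants for model checks and for estimation over Sobolev balls, with the $L_2$-distance taken on a region of interest. The constants come from an explicitly solved extremal problem for subharmonic functions. For Gaussian blur every fixed window suffices, and on a fixed region it resolves frequencies up to $(2\log n/\log\log n)^{1/2}$. The classical limit $(\log n)^{1/2}$ is attained on a region inside the window if and only if its distance to the edge is of larger order than $(\log n)^{1/2}$. On the whole of a much longer window only the fraction $0.8335\ldots$ of this limit is attained. For Gaussian blur and signals with Gaussian spectral decay, a window of order $(\log n)^{1/2}$ lowers the polynomial rate, and we compute the exponent.

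*Keywords:* Inverse problems, Goodness-of-fit tests, Deconvolution, Boundary effects, Exact minimax constants, Potential theory.

## 1 Introduction

The subject of this paper is the inverse regression model

$$Y_i=K_\psi f(x_i)+\varepsilon_i,\qquad x_i=iT/n,\qquad i=-n,\dots,n. \tag{1}$$

Here $K_\psi f=\psi*f$ for a known kernel $\psi$, the errors are independent $\mathcal N(0,\sigma^2)$, and $T=T_n$ is the half-width of the observation window. The signal $f$ is defined on $\mathbb R$. It is not periodic, and it need not be small outside the window.

Bissantz, Dette and Proksch (2009) constructed $L_2$-type model checks in (1), with $T=1/a_n$. They point out that periodicity is untenable for telescope and microscope images. In its place they let $T\to\infty$ and impose a tail condition, on the ground that recovering $f$ at even one point calls for knowledge of $K_\psi f$ on the whole line. Bissantz and Birke (2009) use the same device. An instrument, however, has a given field of view. The question behind the sequence $a_n$ is therefore which departures from a model can be detected from a given window, and at which locations.

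We answer this question, with exact constants and without a tail condition, for kernels such that $1/\mathcal F\psi$ is entire and behaves like $\exp(|\omega|^r/r)$, $0<r\le2$ (Assumption A below). The window satisfies $\liminf T>0$ and $T=n^{o(1)}$. To an admissible region of interest $[-R,R]$ we attach an explicit frequency $\omega_n$. Every $R\le T$ that is bounded away from zero is admissible. Over a Sobolev ball of smoothness $s$ and radius $L$, the detection boundary and the minimax estimation error on this region are both asymptotic to $L\omega_n^{-s}$. For the standard Gaussian kernel some special cases are as follows.

| Window | Region of interest | $\omega_n\sim$ |
|---|---|---|
| $T$ fixed | $R$ fixed, possibly $R>T$ | $(2\log n/\log\log n)^{1/2}$ |
| $T\gg\sqrt{\log n}$ | $R=T$ | $0.8335\ldots\,(\log n)^{1/2}$ |
| $T\gg\sqrt{\log n}$ | $T-R\gg\sqrt{\log n}$ | $(\log n)^{1/2}$ |

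The last line is the classical value of the periodic model. The first line shows that the window need not grow at all. The second shows that the effect of non-periodicity on the observed region does not disappear in a long window. For smoother signals the window changes even the exponent of a polynomial rate (Theorem 2).

Kernels with polynomially decaying Fourier transform, as in Bissantz et al. (2009), lie outside Assumption A. For these an elementary argument shows that a bounded window cannot suffice unless $1/\mathcal F\psi$ is entire (Proposition 1).

Minimax theory for severely ill-posed problems is well developed when the operator and the smoothness class are diagonal in the same basis. See Golubev and Khasminskii (1999) and Butucea and Tsybakov (2008) for estimation, and Butucea (2007) and Ingster, Sapatinas and Suslina (2012) for testing. A window destroys this structure. Abramovich, Pensky and Rozenholc (2013) obtain rates on growing intervals for Laplace convolution, where no signal enters from outside. In image processing, unknown boundaries are handled algorithmically (Almeida and Figueiredo (2013)).

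The closest earlier work concerns truncated convolution operators and analytic continuation. Widom (1964) found the logarithmic asymptotics of the eigenvalues on a fixed interval, and the elliptic modulus in our Corollary 3 occurs there. Gaillac and Gautier (2021) give non-asymptotic bounds on the singular system for the hyperbolic secant, and rates under source conditions expressed in the singular functions. Batenkov, Demanet and Mhaskar (2019) use weighted polynomial approximation for the stable extrapolation of entire functions. Noise-free inversion by differential operators of infinite order is classical (Hirschman and Widder (1955)). For minimax constants one has to know which frequencies are recoverable at which positions. To our knowledge this has not been determined before.

The tools are borrowed. Our extremal function is a relative of the equilibrium potentials of Saff and Totik (1997), and we build it by a superposition in the manner of Buyarov and Rakhmanov (1999). The estimator is of the mollifier type of Louis and Maass (1990), with weights obtained from Hörmander's $\bar\partial$-estimate. The lower bound uses the duality familiar from optimal recovery (Donoho (1994)).

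Section 2 contains the assumptions and the definition of $\omega_n$. Sections 3 and 4 treat simple and composite hypotheses. Section 5 evaluates $\omega_n$ in the main cases. All proofs are in Section 6.

## 2 Prerequisites. Assumptions, resolution and estimator

Let $\mathcal Fu(\omega)=\int u(x)e^{-i\omega x}dx$. We write $\|\cdot\|$ for the norm of $L_2(\mathbb R)$, and $\|\cdot\|_J$ for that of $L_2(J)$, where $J=[-R,R]$ and $R=R_n$. Put

$$\|u\|_s^2=\frac1{2\pi}\int(1+\omega^2)^s|\mathcal Fu(\omega)|^2d\omega,\qquad W_s(L)=\{u \text{ real}:\|u\|_s\le L\}.$$

For $r\in(0,2]$ let $q(z)=r^{-1}\operatorname{Re}z^r$ if $\operatorname{Re}z\ge0$, and $q(-z)=q(z)$.

**Assumption A:** The kernel $\psi$ is real, even and integrable, and $m=1/\mathcal F\psi$ extends to an entire function. For some $r\in(0,2]$,

$$\log|m(z)|\le q(z)+o(|z|^r),\qquad |z|\to\infty,$$

with equality in some sector around the positive real axis.

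The factor $1/r$ in $q$ only fixes the unit of length. Assumption A holds with $r=2$ for the standard normal density, and with $r=1$ for the hyperbolic secant ($m=\cosh z$) and logistic ($m=z^{-1}\sinh z$) densities. For every $r<2$ it holds, after scaling, for the Pólya frequency densities with $m=\prod_j(1+z^2/b_j^2)$ and $b_j\sim j^{1/r}$ (see Levin (1996)). It is preserved under convolution with a Laplace density. It does not hold for the Cauchy density or for band-limited kernels.

When $\mathcal F\psi$ decays slowly, and in particular polynomially, a bounded window is insufficient unless $m$ is entire.

**Proposition 1.** *Let $\psi$ be real and integrable with $|\mathcal F\psi(\omega)|\ge c\exp(-|\omega|^{r})$ for some $c>0$ and $0<r<1$. Suppose that $1/\mathcal F\psi$ has no entire extension. Then for all fixed $T,R,s,L>0$ there is $u\in W_s(L)$ with $\|u\|_J>0$ and $K_\psi u=0$ on $[-T,T]$.*

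**Assumption B:** $\liminf T>0$ and $\log T=o(\log n)$.

We now define the resolution. For a modulus $k\in(0,1)$ consider the increasing function

$$\mu(a)=\frac2\pi\int_0^a\frac{t^r\,dt}{\sqrt{(a^2-t^2)(1-k^2t^2)}},\qquad0\le a\le1 .$$

Let $V$ be the even continuous function on $\mathbb R$ that equals $t^r/r$ on $[0,1]$, is constant on $[1/k,\infty)$, and satisfies

$$V'(t)=\int_0^1\sqrt{\frac{1-k^2t^2}{t^2-a^2}}\,d\mu(a),\qquad1<t<1/k. \tag{2}$$

Put

$$\tau=k\mu(1),\qquad\lambda=V(1/k),\qquad X(t)=\int_t^1\sqrt{\frac{1-k^2t^2}{a^2-t^2}}\,d\mu(a)\quad(0<t\le1). \tag{3}$$

These objects depend only on $r$ and $k$. The function $X$ decreases strictly to $X(1)=0$. With $\ell=\frac12\log n$, the equations

$$T=\Omega^{r-1}\tau(k),\qquad \ell=\Omega^r\lambda(k) \tag{4}$$

have a unique solution $(k,\Omega)\in(0,1)\times(0,\infty)$. Both facts are proved in Section 6.1. The *resolution on $J$* is

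$$\omega_n=\nu_n\Omega,\qquad\text{where}\quad\Omega^{r-1}X(\nu_n)=R. \tag{5}$$

Informally, an oscillation of frequency $\omega$ located at $x$ is visible from the window when $|\omega|<\Omega$ and $|x|<\Omega^{r-1}X(|\omega|/\Omega)$. Lemmas 6.4 and 6.5 make this precise. The last assumption ensures that $\nu_n$ exists and stays away from zero.

**Assumption C:** $\liminf R>0$, and $R\le\Omega^{r-1}X(\nu_0)$ for some fixed $\nu_0\in(0,1)$ and all large $n$.

The second condition holds whenever $R\le T$ (Lemma 6.2). It also allows regions that extend beyond the window.

For $0<b<1$ define a low-pass kernel $\kappa$ by

$$\mathcal F\kappa(\Omega z)=\sqrt{N/\pi}\int_{-b}^be^{-N(z-t)^2}dt,\qquad N=\Omega^r. \tag{6}$$

We take $b$ slightly below $\nu_n$ and use the estimator

$$\hat f_n(x)=\frac Tn\sum_{i=-n}^nG_x(x_i)Y_i . \tag{7}$$

The weight function $G_x$ is supported in $[-T,T]$ and satisfies $\psi*G_x\approx\kappa(\cdot-x)$. It is constructed in Lemma 6.4 and does not depend on $s$, $L$ or $\sigma$.

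## 3 Testing a simple hypothesis

For a given $f_0\in L_2(\mathbb R)$ and a class $\mathcal U$ consider

$$H_0:f=f_0\qquad\text{against}\qquad H_1(\rho):\ f-f_0\in\mathcal U,\quad\|f-f_0\|_J\ge\rho .$$

Let $\gamma_n(\rho)$ be the infimum over all tests of the sum of the maximal error probabilities of the two kinds. The minimax estimation error is

$$\mathcal R_n=\inf_{\hat f}\sup_{f\in\mathcal U}\big(E\|\hat f-f\|_J^2\big)^{1/2}.$$

**Theorem 1.** *Suppose that Assumptions A, B and C hold, and let $\mathcal U=W_s(L)$ with $s,L>0$. Then for every $\epsilon\in(0,1)$*

$$\gamma_n\big((1+\epsilon)L\omega_n^{-s}\big)\to0,\qquad\gamma_n\big((1-\epsilon)L\omega_n^{-s}\big)\to1. \tag{8}$$

*Moreover $\mathcal R_n\sim L\omega_n^{-s}$. The lower bounds hold for every choice of $2n+1$ design points in $[-T,T]$, including sequential choices.*

The rates in Theorem 1 are logarithmic, as they already are in the periodic model. Polynomial rates arise for the Gaussian kernel and the classes

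$$\mathcal A_\alpha(L)=\Big\{u\text{ real}:\frac1{2\pi}\int e^{\alpha\omega^2}|\mathcal Fu(\omega)|^2d\omega\le L^2\Big\},\qquad\alpha>0 .$$

Without a window the exponent is $\alpha/(2+2\alpha)$.

**Theorem 2.** *Let $\psi$ be the standard normal density, $\mathcal U=\mathcal A_\alpha(L)$ and $\theta=1/(1+\alpha)$. Let $R>0$ be fixed and $T/\sqrt{\log n}\to c_0\in(0,\infty)$. With $r=2$, define $k$ by $\tau(k)=c_0\sqrt{2\theta\lambda(k)}$, and put*

$$\mathcal E=\max_{t\in\mathbb R}\{V(t)-\theta t^2/2\},\qquad e(c_0)=\frac{\mathcal E}{2\lambda}.$$

*Then $\mathcal R_n=n^{-e(c_0)+o(1)}$, and for every $\epsilon>0$*

$$\gamma_n(n^{-e(c_0)+\epsilon})\to0,\qquad\gamma_n(n^{-e(c_0)-\epsilon})\to1 .$$

*The exponent satisfies $0<e(c_0)<\alpha/(2+2\alpha)$. It tends to these two bounds as $c_0\to0$ and $c_0\to\infty$, respectively.*

For $c_0>1$ the value $\psi(T-R)$ is of smaller order than $n^{-1/2}$, so one might expect the edge of the window to be irrelevant on $J$. Theorem 2 shows that it costs a power of $n$ for every finite $c_0$.

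## 4 Testing a composite hypothesis

For a model $\mathcal M$ write $\operatorname{dist}_J(f,\mathcal M)=\inf_{f_0\in\mathcal M}\|f-f_0\|_J$, and consider

$$H_0:f\in\mathcal M\qquad\text{against}\qquad H_1(\rho):\ f\in\mathcal M+W_s(L),\quad\operatorname{dist}_J(f,\mathcal M)\ge\rho. \tag{9}$$

**Assumption D:** $\mathcal M$ is not empty, and $\sup_{f\in\mathcal M}\|f\|_{s'}<\infty$ for some $s'>s$.

The model may be parametric or not, and no estimator of a parameter is required.

**Theorem 3.** *Under Assumptions A, B, C and D, the limits (8) hold for problem (9). The first limit is attained by a test that rejects for large values of $\operatorname{dist}_J(\hat f_n,\mathcal M)$.*

For Gaussian blur the same constant governs images. Sobolev balls on $\mathbb R^d$ are defined with the weight $(1+|\omega|^2)^s$ and the factor $(2\pi)^{-d}$.

**Theorem 4.** *Let $\psi$ be the standard normal density on $\mathbb R^d$. Suppose the design is the grid $(T/j)\{-j,\dots,j\}^d$, and put $n=j^d$ and $J=[-R,R]^d$. Assume B, $\liminf R>0$ and $R\le T$. Then the conclusions of Theorem 1 and, under Assumption D, those of Theorem 3 hold, with $\omega_n$ given by (4) and (5) for $r=2$.*

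## 5 Explicit resolution limits

Let $\Omega_\infty=(r\ell)^{1/r}$. To first order this is the frequency at which $|\mathcal F\psi|$ falls to $n^{-1/2}$, that is, the resolution of the periodic model. The function

$$D(t)=\frac2\pi\,\mathrm{p.v.}\!\int_0^1\frac{a^r\,da}{a^2-t^2}$$

has a unique zero $\nu^*_r$ in $(0,1)$.

**Corollary 1.** *Assume A, B, $\liminf R>0$ and $R\le T$.*

*(i) $\omega_n\sim\Omega_\infty$ if and only if $(T-R)/(\log n)^{1-1/r}\to\infty$.*

*(ii) If $R=T$ and $T/(\log n)^{1-1/r}\to\infty$, then $\omega_n\sim\nu_r^*\Omega_\infty$. Here $\nu_1^*=1/\sqrt2$, and $\nu_2^*=0.8335\ldots$ solves $\nu\operatorname{artanh}\nu=1$.*

Part (i) says exactly how $a_n=1/T$ has to be chosen if nothing is to be lost on $J$.

Let $\mathsf K,\mathsf E$ be the complete elliptic integrals with modulus $k$, and $\mathsf K',\mathsf E'$ those with modulus $\sqrt{1-k^2}$.

**Corollary 2.** *For $r=2$,*

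$$\tau=\frac{2(\mathsf K-\mathsf E)}{\pi k},\qquad\lambda=\frac1\pi\Big(\mathsf K\mathsf K'-\frac{(\mathsf K-\mathsf E)\mathsf E'}{k^2}\Big).$$

*If $\liminf T>0$ and $T=o(\sqrt{\log n})$, then*

$$\Omega^2\sim\frac{\log n}{\log(\sqrt{\log n}/T)} .$$

*If also $\liminf R>0$ and $\limsup R/\Omega<1$, then Assumption C holds and $\omega_n^2\sim\Omega^2-R^2$.*

Thus a fixed window, however short, sees a disc of radius $(2\log n/\log\log n)^{1/2}$ in the position–frequency plane. With $R=\Omega/2$ the resulting test is consistent against every fixed alternative in $f_0+W_s(L)$, wherever on the line it departs from $f_0$.

**Corollary 3.** *Let $r=1$, and let $T,R>0$ be fixed. Then Assumption C holds, $k=\tanh(\pi T/2)$, and with $k_R=\tanh(\pi R/2)$*

$$\omega_n=\frac{\pi\log n}{4\mathsf K'}\sqrt{\frac{1-k_R^2}{1-k^2k_R^2}} .$$

All these statements are asymptotic in $\log n$. We make no claim about their accuracy for moderate sample sizes.

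## 6 Proofs

We write $z=\xi+iy$ and $\langle z\rangle=1+|z|$. The positive constants $c,C$ may change from line to line. They do not depend on $n$, $x$ or $f$, and except in Section 6.3 they do not depend on $k$.

### 6.1 The extremal function

For $y>0$ put

$$\Phi(z)=-i\int_0^1\int_0^z\Big(\frac{1-k^2\zeta^2}{a^2-\zeta^2}\Big)^{1/2}d\zeta\,d\mu(a).$$

The fraction avoids $(-\infty,0]$ in the upper half-plane, and we take the root with positive real part. The inner integral is continuous up to the real axis and is $O(1+\log(1/a))$ on bounded sets. Hence $\Phi$ is also continuous up to the real axis. Let $\Sigma=[-1,1]\cup\{t\in\mathbb R:|t|\ge1/k\}$.

**Lemma 6.1.** *The formula $V(z)=V(\bar z)=\operatorname{Re}\Phi(z)$ extends $V$ to $\mathbb C$, with the following properties.*

*(a) $V$ is subharmonic, harmonic off $\Sigma$, even in $\xi$ and nondecreasing in $|y|$. It satisfies $\tau|y|\le V\le\lambda+\tau|y|$. Its Riesz measure has density $X(|t|)/\pi$ on $0<|t|<1$.*

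*(b) $0\le V'(t)\le1/t$ for $t>1$. In particular $V\le\min(q,\lambda)$ on $\mathbb R$, and $1/r<\lambda\le1/r+\log(1/k)$.*

*(c) $|V(z)-V(z')|\le C(1+\tau)|z-z'|^{r_0}$ for $|z-z'|\le1$, where $r_0=\min(r,1/2)$.*

*(d) $X(a)-X(b)\ge c(b^2-a^2)$ for $0<a<b\le1$.*

*(e) For $b\in(0,1)$ and $\delta>0$ there is $\eta>0$, independent of $k$, such that for $|y|\le\eta$*

$$V(z)-q(z)\ge(X(b)-\delta)|y|\quad\text{if }|\xi|\le b,$$

$$V(z)-q(z)\le(X(b)+\delta)|y|\quad\text{if }|\xi-b|\le\eta .$$

*Proof:* Abel's inversion formula gives

$$\int_0^t\frac{d\mu(a)}{\sqrt{t^2-a^2}}=\frac{t^{r-1}}{\sqrt{1-k^2t^2}},\qquad0<t\le1 .$$

At $\zeta=t+i0$, $t>0$, the root in $\Phi$ is a positive multiple of $i$ if $a<t<1/k$, and it is real otherwise. So $\operatorname{Re}\Phi$ has derivative $t^{r-1}$ on $(0,1)$, derivative (2) on $(1,1/k)$, and derivative zero beyond. Since $\Phi(-\bar z)=\overline{\Phi(z)}$, it agrees with $V$ on $\mathbb R$.

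In the upper half-plane $\partial_yV=\operatorname{Re}(i\Phi')>0$. The boundary value of $\partial_yV$ is $X(|t|)$ for $0<|t|<1$, and it vanishes on $\mathbb R\setminus\Sigma$. For fixed $k$ we have $\Phi'=-i\tau+O(|z|^{-2})$ at infinity. Hence $V-\tau y$ is bounded, and it is the Poisson integral of $V|_{\mathbb R}$. This proves (a).

By (2), $tV'(t)$ decreases for $t\ge1$, and it equals $1$ at $t=1$. This proves (b). It follows that $V'(t)\le t^{r_0-1}$ for all $t>0$. So $V|_{\mathbb R}$ and its Poisson integral are Hölder continuous of order $r_0$, uniformly in $k$, which gives (c).

Differentiating the Poisson integral yields

$$i\Phi'(z)=\tau+\frac2\pi\int_0^\infty\frac{tV'(t)}{t^2-z^2}\,dt. \tag{10}$$

In the first quadrant let $\mathcal X(z)=i\Phi'(z)-iz^{r-1}$. Then $\operatorname{Re}\mathcal X=\partial_y(V-q)$, and $\mathcal X=X$ on $(0,1)$. A beta integral, evaluated on the imaginary axis, shows that

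$$\frac{4z}\pi\int_0^\infty\frac{t^r\,dt}{(t^2-z^2)^2}=\big(i(r-1)-c_r\big)z^{r-2},$$

where $c_r=(1-r)\tan(\pi r/2)\ge0$ and $c_1=2/\pi$. Therefore

$$\mathcal X'(z)=-c_rz^{r-2}-H(z),\qquad H(z)=\frac{4z}\pi\int_1^\infty\frac{t^r-tV'(t)}{(t^2-z^2)^2}\,dt. \tag{11}$$

By (b) the numerator lies between $t^r-1$ and $t^r$. Thus $H$ is bounded on compact subsets of the unit disc, uniformly in $k$, and $H(t)\ge ct$ on $(0,1)$. This gives (d). Near $b$ the derivative $\mathcal X'$ is uniformly bounded, and integration in $y$ gives the second inequality in (e).

For the first inequality let $P$ be a primitive of $-c_rz^{r-2}$. For $0<\xi\le b$ and small $y>0$, (11) gives

$$\operatorname{Re}\mathcal X(z)\ge X(b)+\operatorname{Re}\{P(z)-P(b)\}-Cy .$$

The function $\operatorname{Re}P$ does not depend on $k$ and is nonincreasing on the positive axis. It is continuous on the closed quadrant, with value $+\infty$ at $0$ if $r\le1$. By compactness the right side is at least $X(b)-\delta$ for $y\le\eta$. Integrate in $y$ and use symmetry. $\square$

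**Lemma 6.2.** *(a) The equations (4) have a unique solution. We have $k\to0$ if and only if $T\ell^{1/r-1}\to0$, and $k\to1$ if and only if $T\ell^{1/r-1}\to\infty$.*

*(b) Under Assumption B,*

$$N=\Omega^r\to\infty,\qquad\log(2+\tau)=o(N). \tag{12}$$

*(c) $D$ decreases strictly on $(0,1)$, from a positive or infinite limit to $-\infty$, and*

$$0\le X(t)-\tau-D(t)\le\frac2\pi\int_1^{1/k}\frac{da}{a^2-t^2}. \tag{13}$$

*In particular $R\le T$ implies $R\le\Omega^{r-1}X(\nu_r^*)$.*

*Proof:* Put $M(k)=k^{r-1}\tau$ and $\Lambda(k)=k^r\lambda$. A change of variables gives $\mu(a)=k^{-r}M(ka)$ and

$$\Lambda(k)=\int_0^kg\,dM,\qquad g(b)=\int_b^1\sqrt{\frac{1-t^2}{t^2-b^2}}\,dt=(\mathsf K'-\mathsf E')(b). \tag{14}$$

Since $g$ decreases, $0<(\log\Lambda)'\le(\log M)'$. Hence $\tau\lambda^{1/r-1}=M\Lambda^{1/r-1}$ is strictly increasing. As $k\to0$,

$$\tau\sim C_rk,\qquad\lambda\sim C_r\log(1/k),\qquad C_r=\frac2\pi\int_0^{\pi/2}\sin^rt\,dt, \tag{15}$$

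because $g(b)\sim\log(1/b)$. As $k\to1$ we have $\tau\to\infty$ and $\lambda\to1/r$. Eliminating $\Omega$ from (4) gives $\tau\lambda^{1/r-1}=T\ell^{1/r-1}$, and (a) follows.

If $k\ge1/2$, then $N$ is of the order $\ell$ and $\tau=T\Omega^{1-r}$, so (12) follows from Assumption B. If $k\le1/2$, then $\tau$ is bounded and $C\sqrt k\ge T\ell^{1/r-1}\ge c\ell^{-1/2}$. In that case $\lambda\le C\log\ell$ and $N\ge c\ell/\log\ell$. This proves (b).

The bounds (13) follow from (10) and Lemma 6.1(b). The derivative $D'$ is given by (11) with $V'$ replaced by $0$ in $H$, so it is negative and $D(1-)=-\infty$. Finally $D(0+)=2/(\pi(r-1))$ if $r>1$, and $D(0+)=\infty$ if $r\le1$. $\square$

Under Assumptions B and C, the quantities $\Omega$, $T$ and $R$ are thus $e^{o(N)}$. Factors of this size will be absorbed by gains of the form $e^{-cN}$.

### 6.2 Proofs of Theorems 1 and 3

We first construct the weights of the estimator, and then the alternatives that cannot be detected. The three lemmas below hold for all sequences $k,\Omega$ that satisfy (12), with $T=\Omega^{r-1}\tau$.

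Assumption A gives

$$\log|m(\Omega z)|\le Nq(z)+o(N)(1+|z|^r). \tag{16}$$

Equality holds if $z$ is real, or if $z$ lies in the sector and stays away from $0$. By Lemma 6.1(b), $q-V\ge c|t|^r$ for real $|t|\ge2$. Hence

$$|\mathcal F\psi(\Omega t)|\,e^{NV(t)}\le e^{o(N)}\qquad\text{uniformly in }t\in\mathbb R. \tag{17}$$

By Lemma 6.1(c), $NV$ has bounded oscillation on discs of radius $\varrho=(N(1+\tau))^{-1/r_0}=e^{-o(N)}$.

**Lemma 6.3.** *Fix an integer $p\ge3$. Let $h$ be entire and $\chi$ smooth, with $|h\bar\partial\chi|\le\delta_ne^{NV}\langle z\rangle^{-p-4}$. Then there is an entire function $F$, depending linearly on $h$, with*

$$|F-\chi h|\le\delta_n\,e^{NV+o(N)}\langle z\rangle^{-p}\qquad\text{on }\mathbb C .$$

*Proof:* We use Theorem 4.4.2 of Hörmander (1990). It states that if $W$ is subharmonic on $\mathbb C$ and the right side below is finite, then $\bar\partial w=\varphi$ has a solution with

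$$\int|w|^2e^{-2W}(1+|z|^2)^{-2}\le\int|\varphi|^2e^{-2W}.$$

Take $\varphi=h\bar\partial\chi$ and

$$W=NV-(p+2)\int_{-1/2}^{1/2}\log|z-t|\,dt .$$

By Lemma 6.1(a) and (d), the Riesz measure of $NV$ is at least $cN\,dt$ on $[-\frac12,\frac12]$. So $W$ is subharmonic for large $N$. Since $e^{-W}$ is of the order $e^{-NV}\langle z\rangle^{p+2}$, the solution of minimal norm satisfies

$$\int|w|^2e^{-2NV}\langle z\rangle^{2p}\le C\delta_n^2 .$$

For the disc $B$ with centre $z$ and radius $\varrho$, the Cauchy–Pompeiu formula gives

$$|w(z)|\le C\varrho^{-1}\|w\|_{L_2(B)}+C\varrho\sup_B|\varphi| .$$

Hence $F=\chi h-w$ has the required properties. $\square$

**Lemma 6.4.** *Fix $0<b<b'<1$ and $p\ge3$, and let $\kappa$ be as in (6). For $|x|\le\Omega^{r-1}X(b')$ there are real functions $G_x\in C^{p-2}(\mathbb R)$, supported in $[-T,T]$ and continuous in $x$, such that for large $n$*

$$\|\psi*G_x-\kappa(\cdot-x)\|\le e^{-cN},\qquad\max_{j\le p-2}\|G_x^{(j)}\|_\infty\le e^{N\lambda-cN}.$$

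*Proof:* Let $b_1=(b+b')/2$. By Lemma 6.1(d) there is a fixed $\delta>0$ with $X(b_1)\ge X(b')+3\delta$. Take $\eta\le\delta$ from Lemma 6.1(e), applied at $b_1$, and put

$$h(z)=m(\Omega z)\,\mathcal F\kappa(\Omega z)\,e^{ix\Omega z}.$$

On the rectangle $|\xi|\le b_1$, $|y|\le\eta$, formulas (6) and (16) give

$$\begin{aligned}N^{-1}\log|h|&\le q+y^2-(|\xi|-b)_+^2+X(b')|y|+o(1)\\&\le V-\delta|y|-(|\xi|-b)_+^2+o(1).\end{aligned}$$

Let $\chi$ be a fixed smooth cut-off with values in $[0,1]$, supported in this rectangle and equal to $1$ for $|\xi|\le(b+b_1)/2$, $|y|\le\eta/2$. Then $|h|\le e^{NV-cN}$ on the support of $\bar\partial\chi$. Lemma 6.3 provides an entire $F$ with

$$|F-\chi h|\le e^{NV-cN}\langle z\rangle^{-p}. \tag{18}$$

We have $V\le\lambda+\tau|y|$ and $N\tau=T\Omega$. By the Paley–Wiener theorem,

$$F(\omega/\Omega)=\int_{-T}^TG_x(t)e^{i\omega t}dt$$

for a function $G_x\in C^{p-2}(\mathbb R)$ that vanishes outside $[-T,T]$.

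On the real axis $V\le\lambda$ and $|\chi h|\le\exp(Nb_1^r/r+o(N))$, where $b_1^r/r<1/r<\lambda$. So $|F(t)|\le e^{N\lambda-cN}\langle t\rangle^{-p}$, and Fourier inversion gives the bound on the derivatives. Next,

$$\mathcal F\psi(\Omega t)F(t)-\mathcal F\kappa(\Omega t)e^{ix\Omega t}=\mathcal F\psi(\Omega t)(F-\chi h)(t)+(\chi(t)-1)\mathcal F\kappa(\Omega t)e^{ix\Omega t}.$$

Both terms have $L_2$-norm at most $e^{-cN}$, the first by (17) and (18), the second by (6). Plancherel's identity gives the remaining bound. Continuity in $x$ follows from the linearity in Lemma 6.3. Finally replace $G_x$ by its real part. $\square$

**Lemma 6.5.** *Fix $A,\delta,t_0>0$. Put $\Delta=\sqrt{AN}/\Omega$ and*

$$v(x)=\Delta^{-1/2}\exp\Big(-\frac{(x-x_0)^2}{4\Delta^2}+it_0\Omega(x-x_0)\Big).$$

*Suppose that $t_0>1$, or that $t_0<1$ and $x_0\ge\Omega^{r-1}(X(t_0)+2\delta)$. Then for large $n$ there is a function $u$ with*

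$$\|u-v\|_s\le e^{-cN},\qquad\sup_{|x|\le T}|K_\psi u(x)|\le e^{-N\lambda-cN}.$$

*Proof:* Consider the set

$$\mathcal B=\{K_\psi w+\phi:\ \|w\|_s\le1,\ \|\phi\|_\infty\le e^{-N\lambda}\}\subset C[-T,T].$$

It is a convex balanced neighbourhood of zero. We have to show that $K_\psi v\in e^{-cN}\mathcal B$. By the Hahn–Banach theorem it suffices to prove that $|\int K_\psi v\,d\beta|\le e^{-cN}$ for all complex measures $\beta$ on $[-T,T]$ with

$$\|\psi*\beta\|_{-s}\le1,\qquad|\beta|([-T,T])\le e^{N\lambda}. \tag{19}$$

Let $F(z)=\int e^{ix\Omega z}d\beta(x)$, so that $|F|\le e^{N\lambda+N\tau|y|}$. Let $S$ be the larger of $1$ and $\max_{[-1,1]}|F|e^{-NV}$. The function $\log|F|-NV$ is subharmonic and bounded above off $\Sigma$, and it is at most $\log S$ on $\Sigma$. By the Phragmén–Lindelöf principle, $|F|\le Se^{NV}$ on $\mathbb C$.

Suppose $S>1$, and let $t_1\in[-1,1]$ be a point where the maximum is attained. Cauchy's estimate on a disc of radius $\varrho$ gives $|F(t)|\ge\frac12Se^{NV(t_1)}$ for $|t-t_1|\le c\varrho$. On this interval $|\mathcal F\psi(\Omega t)|\ge e^{-NV(t_1)-o(N)}$, by (16) and because $V(t_1)=q(t_1)$. The first condition in (19) now forces $S\le e^{o(N)}$. In all cases, uniformly in $\beta$,

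$$|F|\le e^{NV+o(N)}\qquad\text{on }\mathbb C. \tag{20}$$

By Fourier inversion,

$$\int K_\psi v\,d\beta=\Omega\sqrt{\Delta/\pi}\int_{\mathbb R}\frac{F(z)}{m(\Omega z)}\,e^{-AN(z-t_0)^2-ix_0\Omega z}\,dz .$$

For any fixed $\eta>0$, the part with $|z-t_0|\ge\eta$ is at most $e^{-cN}$, by (17) and (20).

If $t_0>1$, take $\eta<t_0-1$. By Lemma 6.1(b), $V-q\le-c$ on $[t_0-\eta,t_0+\eta]$. So the remaining part is also at most $e^{-cN}$.

If $t_0<1$, replace this segment by the other three sides of the rectangle $|\xi-t_0|\le\eta$, $-\eta\le y\le0$. Choose $\eta\le\delta/(2A)$ so small that the rectangle lies in the sector and Lemma 6.1(e) applies at $t_0$. Then $m(\Omega z)$ has no zeros in it for large $n$. On the three sides, $N^{-1}$ times the logarithm of the modulus of the integrand is at most

$$(X(t_0)+\delta)|y|+Ay^2-A(\xi-t_0)^2-(X(t_0)+2\delta)|y|+o(1).$$

This is bounded by $-\delta|y|/2-A(\xi-t_0)^2+o(1)\le-c$. $\square$

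*Proof of Theorems 1 and 3:* After subtracting $K_\psi f_0$ from the data, the simple hypothesis is the case $\mathcal M=\{0\}$. Arguing along subsequences, we may assume that $\nu_n\to\nu\in(0,1]$. Let $\epsilon>0$ be small.

*Upper bounds.* Apply Lemma 6.4 with $b'=(1-\epsilon)\nu$, $b=(1-2\epsilon)\nu$ and $p=3$. By (5) it covers every $x\in J$ for large $n$. Since $e^{N\lambda}=\sqrt n$,

$$\operatorname{Var}\hat f_n(x)\le CT^2n^{-1}\|G_x\|_\infty^2\le e^{-cN}.$$

The function $K_\psi f$ and its derivative are bounded by $C\|f\|$. Hence the Riemann sum $E\hat f_n(x)$ differs from $\int G_xK_\psi f=\int(\psi*G_x)f$ by at most $CT^2n^{-1/2}e^{-cN}\|f\|$. It follows that

$$\big(E\|\hat f_n-\kappa*f\|_J^2\big)^{1/2}\le e^{-cN}(1+\|f\|). \tag{21}$$

We have $0\le1-\mathcal F\kappa\le1$ on $\mathbb R$, and $1-\mathcal F\kappa(\omega)\le e^{-cN}$ for $|\omega|\le(1-3\epsilon)\omega_n$. So for large $n$

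$$\|f-\kappa*f\|\le\big((1-3\epsilon)\omega_n\big)^{-s}\|f\|_s, \tag{22}$$

and the same holds with $s'$ in place of $s$. This gives $\limsup\omega_n^s\mathcal R_n\le L$.

By (21) and (22), $\|\hat f_n-f\|_J=o_P(\omega_n^{-s})$ uniformly on $\mathcal M$. Uniformly on $\mathcal M+W_s(L)$ it is at most $\{(1-3\epsilon)^{-s}+o_P(1)\}L\omega_n^{-s}$. Reject when $\operatorname{dist}_J(\hat f_n,\mathcal M)>\epsilon L\omega_n^{-s}$. By the triangle inequality both error probabilities tend to zero at the separation $\{(1-3\epsilon)^{-s}+2\epsilon\}L\omega_n^{-s}$. As $\epsilon$ is arbitrary, the first limit in (8) follows.

*Lower bounds.* Let $t_0=(1+\epsilon)\nu$. If $\nu=1$, put $x_0=0$. If $\nu<1$, take $\epsilon$ so small that $t_0<1$. By Lemma 6.1(d) we then have $X(\nu_n)\ge X(t_0)+3\delta$ for some $\delta>0$ and large $n$, and we put $x_0=R-\delta\Omega^{r-1}$. Lemma 6.5 applies in both cases.

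Fix a smooth, compactly supported $\phi$ with $0\le\phi\le1$ and $\int\phi(x)e^{-x^2/2}dx>(1-\epsilon)\sqrt{2\pi}$. The width $\Delta=\sqrt A\,\Omega^{r/2-1}$ is at most $\sqrt A$, and it is $o(\Omega^{r-1})$. So for a small fixed $A$ and large $n$, the function $\phi((\cdot-x_0)/\Delta)$ is supported in $J$. Put

$$v_1=\frac{\operatorname{Re}v}{\|\operatorname{Re}v\|},\qquad v_2=\phi\Big(\frac{\cdot-x_0}\Delta\Big)v_1,\qquad u_n=\frac{(1-\epsilon)L}{(t_0\Omega)^s}\,\frac{\operatorname{Re}u}{\|\operatorname{Re}v\|}.$$

The functions $v_1$ and $v_2$ are fixed Schwartz profiles of width $\Delta$, modulated at frequency $t_0\Omega$. Since $\Omega\Delta=\sqrt A\,\Omega^{r/2}$ grows like a power of $\Omega$, for large $n$

$$\|v_1\|_s\sim(t_0\Omega)^s,\qquad\int v_1v_2\ge1-\epsilon,\qquad\|v_2\|\le1,\qquad\|v_2\|_{-s'}=O(\Omega^{-s'}).$$

Hence $u_n\in W_s(L)$ for large $n$. For all $f_0,f_1\in\mathcal M$,

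$$\|f_0+u_n-f_1\|_J\ge\int u_nv_2-\|f_0-f_1\|_{s'}\|v_2\|_{-s'}\ge(1-C\epsilon)L\omega_n^{-s}.$$

On the other hand $|K_\psi u_n|\le n^{-1/2}e^{-cN}$ on the whole window. For every design in the window, sequential or not, the Kullback–Leibler divergence between the laws under $f_0+u_n$ and $f_0$ is therefore $O(e^{-2cN})$. This proves the second limit in (8).

For the same reason the total variation distance between the laws under $u_n$ and $-u_n$ tends to zero. Since $\|\hat f-u_n\|_J^2+\|\hat f+u_n\|_J^2\ge2\|u_n\|_J^2$, we obtain $\liminf\omega_n^s\mathcal R_n\ge L$. $\square$

### 6.3 Proof of Theorem 2

By the proof of Lemma 6.2, $k$ is well defined. It is now fixed. We have $V'(t)=t$ on $[0,1]$, and $V'$ decreases to $0$ on $[1,1/k]$. So $\mathcal E$ is attained at a point $t^*\in(1,1/k)$ with $V'(t^*)=\theta t^*$. As $V(t^*)<t^{*2}/2$,

$$\frac{1-\theta}2\le\mathcal E<(1-\theta)V(t^*)\le(1-\theta)\min\Big(\lambda,\frac{t^{*2}}2\Big). \tag{23}$$

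By Lemma 6.1(b), $\mathcal E$ is also bounded uniformly in $k$. Since $\lambda\to\infty$ as $k\to0$ and $\lambda\to1/2$ as $k\to1$, the assertions about $e(c_0)$ follow.

In this proof we put $N=\theta T^2/\tau^2$ and $\Omega=\sqrt{\theta N}$. Then

$$T\Omega=N\tau,\qquad N\lambda\sim\ell,\qquad\mathcal F\psi(\Omega t)=e^{-N\theta t^2/2},\qquad\alpha\Omega^2=(1-\theta)N .$$

In particular $e^{-N\mathcal E}=n^{-e(c_0)+o(1)}$. Lemma 6.3 involves only $k$ and $N$, so it remains available.

*Upper bounds.* For $x\in J$ let $h(z)=\exp(N\theta z^2/2+ix\Omega z)$. Let $\chi$ be a smooth function of $\xi$ alone, with values in $[0,1]$, equal to $1$ for $|\xi|\le t^*-\epsilon$ and to $0$ for $|\xi|\ge t^*$. We have $V(z)\ge V(\xi)$ and $|V'|\le1$ on $\mathbb R$. So on the support of $\bar\partial\chi$,

$$|h|e^{-NV}\le\exp\big(-N(\mathcal E-\epsilon)-\Omega^2y^2/2+R\Omega|y|\big).$$

Lemma 6.3 gives an entire $F$ with $|F-\chi h|\le e^{N(V-\mathcal E+2\epsilon)}\langle z\rangle^{-3}$.

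The function $\chi h$ decays rapidly in $y$. On the real axis it is bounded by $e^{N\theta t^{*2}/2}=e^{N(V(t^*)-\mathcal E)}\le e^{N(\lambda-\mathcal E)}$. As in Lemma 6.4, $F$ therefore defines a weight function $G_x$ on $[-T,T]$ with

$$\|G_x\|_\infty+\|G_x'\|_\infty\le e^{N(\lambda-\mathcal E+3\epsilon)}.$$

The standard deviation of (7) and its discretization error are thus at most $e^{-N(\mathcal E-C\epsilon)}$.

For $f\in\mathcal A_\alpha(L)$, the Cauchy–Schwarz inequality bounds $|\int G_xK_\psi f-f(x)|$ by $L\sqrt\Omega$ times the $L_2(\mathbb R)$-norm of

$$|F-h|e^{-Nt^2/2}\le|F-\chi h|e^{-NV}+(1-\chi)e^{-N(1-\theta)t^2/2}.$$

By (23) this norm is at most $e^{-N(\mathcal E-C\epsilon)}$. The upper bound for $\mathcal R_n$ follows. The test based on $\|\hat f_n\|_J$, applied after subtracting $K_\psi f_0$, gives the upper bound for testing.

*Lower bounds.* On $(1,1/k)$ we have $\operatorname{Im}\Phi=-\int_0^1X$. Increase $N$ by a bounded amount so that $N\int_0^1X\in2\pi\mathbb Z$, and keep $\Omega=\sqrt{\theta N}$. Then $T\Omega\le N\tau$. The function $e^{-N\Phi}$ is now positive on $\mathbb R\setminus\Sigma$, so it extends by reflection to an even analytic function off $\Sigma$. Put

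$$Z(z)=e^{-N\Phi(z)}\big(z-\sqrt{z^2-1}\big)^3,$$

where $\sqrt{z^2-1}\sim z$ at infinity. Then $Z$ is odd and analytic off $\Sigma$, $Z(\bar z)=\overline{Z(z)}$, and $|Z|\le Ce^{-NV}\langle z\rangle^{-3}$. Define the real function

$$u(x)=\frac1{2\pi i}\oint e^{N\theta z^2/2}Z(z)e^{ix\Omega z}dz,$$

where the contour encircles $[-1,1]$ in $\mathbb C\setminus\Sigma$. We deform it in three ways.

First collapse it onto $[-1,1]$. This shows that $\mathcal Fu(\Omega t)$ vanishes for $|t|>1$ and is bounded by $C\Omega^{-1}e^{-N(1-\theta)t^2/2}$. Hence $u\in\mathcal A_\alpha(L)$ for large $n$.

Second, $K_\psi u(x)=(2\pi i)^{-1}\oint Z(z)e^{ix\Omega z}dz$. For $|x|\le T$ the integrand is $O(\langle z\rangle^{-3})$, because $V\ge\tau|y|$. Expand the contour onto the two outer parts of $\Sigma$, where $V=\lambda$. This gives

$$\sup_{|x|\le T}|K_\psi u(x)|\le Ce^{-N\lambda}=n^{-1/2+o(1)}.$$

Third, move the contour for $u$ onto the lines $\xi=\pm t^*$. By symmetry,

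$$u(x)=\frac1\pi\int_{\mathbb R}e^{N\theta z^2/2}Z(z)\cos(x\Omega z)\,dy,\qquad z=t^*+iy .$$

At $t^*$ the function $\theta z^2/2-\Phi$ has derivative zero and second derivative $\theta-V''(t^*)>0$. On the line its real part is at most $-\mathcal E-\theta y^2/2$. Substitute $y=y'/\sqrt N$ and apply dominated convergence. Uniformly on $J$,

$$u(x)=C_1'N^{-1/2}e^{-N\mathcal E}\big\{e^{C_2'x^2}\cos(t^*\Omega x)+o(1)\big\}$$

with constants $C_1',C_2'>0$. Thus $\|u\|_J=n^{-e(c_0)+o(1)}$.

For every $\epsilon>0$, the Kullback–Leibler divergence between the laws under $\pm n^{-\epsilon/2}u$ and under $0$ tends to zero. Both lower bounds follow as in Section 6.2. $\square$

### 6.4 Proof of Theorem 4

Assumption C holds by Lemma 6.2. For the lower bounds, multiply $u_n$ and $v_2$ of Section 6.2, as functions of the first coordinate, by a fixed smooth function of the other coordinates. Choose it with $L_2$-norm one and support in $[-R,R]^{d-1}$ for all large $n$. The estimates of that section are unchanged.

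For the upper bounds take $b,b'$ as before and $p=d+3$. Fix $\theta\in(0,1]$ and let $|x|\le R$. Apply Lemma 6.4 with the parameters $(k,\theta\Omega)$ at the point $\theta x$, and translate the resulting weight function by $(1-\theta)x$. Because $|x|\le T$, the translate is supported in $[-T,T]$. Its derivatives up to order $d+1$ are bounded by $e^{\theta^2\ell-cN}$. Its convolution with the Gaussian is within $e^{-cN}$ of $\kappa_\theta(\cdot-x)$, where $\mathcal F\kappa_\theta$ is the indicator of $[-\theta b\Omega,\theta b\Omega]$ convolved with $\pi^{-1/2}e^{-\omega^2}$.

Call a box $\prod_i[-\theta_i,\theta_i]$ admissible if all $\theta_i>0$ and $\sum_i\theta_i^2\le1$. For such a box, the tensor product of the weight functions above is supported in $[-T,T]^d$ and has derivatives up to order $d+1$ bounded by $e^{\ell-cN}$.

By compactness some finite union $U$ of admissible boxes contains the ball of radius $1-\epsilon$. Intersections of admissible boxes are admissible. By inclusion and exclusion, the indicator of $U$ is a fixed linear combination of indicators of admissible boxes. Let $G_x$ be the same combination of the tensor products. Then $\psi*G_x$ is within $e^{-cN}$ of $\kappa(\cdot-x)$, where $\mathcal F\kappa$ is the indicator of $b\Omega U$ convolved with $\pi^{-d/2}e^{-|\omega|^2}$. In particular (22) holds with $1-4\epsilon$ in place of $1-3\epsilon$.

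Use (7) with the factor $(T/j)^d$. The variance is at most $CT^{2d}n^{-1}e^{2\ell-cN}$. By Poisson summation, the discretization error is at most $CT^d(T/j)^{d+1}e^{\ell-cN}\|f\|$. So (21) holds, and the proof ends as in Section 6.2. $\square$

### 6.5 Proofs of Proposition 1 and the corollaries

*Proof of Proposition 1:* Choose $r'\in(r,1)$ and a real Gevrey function $g$, supported in $[-1,1]$, with $\int g=1$ and $|\mathcal Fg(\omega)|\le C\exp(-|\omega|^{r'})$. For $0<a\le1$ the equation $K_\psi u_a=g(\cdot/a)$ has a real solution that belongs to every Sobolev space. If $u$ is a translate of $u_a$ by more than $T+1$, then $K_\psi u$ vanishes on $[-T,T]$.

Suppose the assertion fails. Then all these translates vanish on $J$, so each $u_a$ has compact support. Hence

$$\frac1{\mathcal F\psi(z)}=\frac{\mathcal Fu_a(z)}{a\,\mathcal Fg(az)}$$

extends meromorphically to $\mathbb C$, with no pole in $|z|<c/a$. Letting $a\to0$ shows that the extension is entire, a contradiction. $\square$

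*Proof of Corollary 1:* We have $\omega_n/\Omega_\infty=\nu_n(r\lambda)^{-1/r}$. By Lemma 6.1(b) and (15), this tends to $1$ if and only if $k\to1$ and $\nu_n\to1$. The growth conditions in (i) and (ii) both imply $k\to1$, by Lemma 6.2(a).

If $k\to1$, then $\Omega\sim\Omega_\infty$, and by (13) $X-\tau\to D$ locally uniformly on $(0,1)$. Moreover

$$X(\nu_n)-\tau=-(T-R)/\Omega^{r-1}.$$

By monotonicity, $\nu_n\to1$ if and only if the right side tends to $-\infty$, and $\nu_n\to\nu^*_r$ if $R=T$. Finally $D(t)=\pi^{-1}\log(t^{-2}-1)$ for $r=1$, and $D(t)=\frac2\pi(1-t\operatorname{artanh}t)$ for $r=2$. $\square$

*Proof of Corollary 2:* For $r=2$ we have $M=\frac2\pi(\mathsf K-\mathsf E)$. By (14),

$$\frac{d\Lambda}{dk}=\frac2\pi\,\frac{k\,\mathsf E\,(\mathsf K'-\mathsf E')}{1-k^2}.$$

The standard differentiation formulas show that $\pi^{-1}\{k^2\mathsf K\mathsf K'-(\mathsf K-\mathsf E)\mathsf E'\}$ has the same derivative, and it vanishes at $k=0$. This gives $\tau$ and $\lambda$.

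If $T=o(\sqrt\ell)$, then $k\to0$. By (15) we get $\lambda\sim\frac12\log(1/k)\sim\frac12\log(\sqrt\ell/T)$, which gives $\Omega$. Also $\mu'(a)=a(1+O(k^2))$, so $X(t)\to\sqrt{1-t^2}$ uniformly. The last assertion follows from (5). $\square$

*Proof of Corollary 3:* For $r=1$ we have $\tau=M=\frac2\pi\operatorname{artanh}k$. Since the derivative of $k\mathsf K'$ is $(\mathsf K'-\mathsf E')/(1-k^2)$, formula (14) gives $\lambda=\frac2\pi\mathsf K'$. With $d\mu(a)=\frac2\pi(1-k^2a^2)^{-1}da$, the integral in (3) equals

$$X(t)=\frac2\pi\operatorname{artanh}\sqrt{\frac{1-t^2}{1-k^2t^2}} .$$

This tends to infinity as $t\to0$, so Assumption C holds. Solving (4) and (5) gives the formula. $\square$
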